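\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}
\numberwithin{equation}{section}

\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\wh{\widehat}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title[A detection floor in case-control studies]{A detection floor for $\ell_1$ penalized logistic regression in case-control studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known guarantees for variable selection by $\ell_1$ penalized logistic regression ask for a sample size polynomial in the number of true variables. We show that, with independent covariates and effects of order one, the method can need exponentially many observations, however it is tuned. For $n$ controls from $N(0,I)$ and $n$ cases from $N(\beta^*,I)$ in high dimension, the whole regularization path misses the effects below the level $\kappa$ defined by $\sum_j(|\beta_j^*|-\kappa)_+^2=8\log n$. This level is sharp. For heterogeneous effects, the true model appears on the path when $\log n$ passes $\frac18\sum_j(|\beta^*_j|-\beta_{\min})_+^2$. For a Gaussian population with disease prevalence $\pi$, sign recovery can need $\pi^{-1+o(1)}$ cases and controls, and the exponent $1$ is optimal. We also give a bounded design on which a sup-norm consistency statement of Bunea and Barbu (2009) fails.
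\end{abstract}

\maketitle

\section{Introduction}

A case-control study samples diseased and healthy individuals separately, so that its size need not grow as the disease becomes rarer. When many candidate risk factors are recorded, a common way to choose among them is to compute the $\ell_1$ regularization path of the logistic likelihood and pick one of the models on it. We ask how large the study must be for the true model to be on the path at all.

We observe independent vectors in $\RR^M$: controls $X_1,\dots,X_n$ with density $f_0$, and cases $X_{n+1},\dots,X_{2n}$ with density $f_1$. We set $y_i=-1$ for controls and $y_i=1$ for cases. Under a logistic disease model,
\[ f_1(x)/f_0(x)=\exp(\delta^*+\beta^{*\prime}x). \]
Let $I^*$ be the support of $\beta^*$, and write
\[ k^*=|I^*|,\qquad m=M-k^*,\qquad B=|\beta^*|_2,\qquad \beta_{\min}=\min_{j\in I^*}|\beta_j^*| . \]
For $\lambda>0$, the estimator $(\wh\delta,\wh\beta)$ minimizes
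\begin{equation}\label{crit}
\frac1{2n}\sum_{i=1}^{2n}\log\bigl(1+e^{-y_i(\delta+\beta'X_i)}\bigr)+\lambda|\beta|_1 .
\end{equation}
We denote by $\wh I_\lambda$ the set of indices $j$ for which some minimizer has $\wh\beta_j\ne0$.

Extending Prentice and Pyke (1979), Bunea and Barbu (2009) showed that \eqref{crit} also yields the penalized retrospective likelihood estimator when the covariate distribution is unspecified. They state selection consistency for $k^*$ up to $\sqrt n$, apart from logarithms, when correlations involving true variables are $O(1/k^*)$. They tune $\lambda$ by a bisection search along the path. Their simulations use a rare disease, independent or moderately correlated covariates, and non-zero coefficients all equal to $1$. Our starting point is that this last choice is very special.

Other sufficient conditions for selection by \eqref{crit} are due to Bunea (2008), Ravikumar, Wainwright and Lafferty (2010), Bach (2010) and Li, Scarlett, Ravikumar and Cevher (2015). They give polynomial sample sizes when the restricted Hessian at $\beta^*$ is bounded away from zero. Salehi, Abbasi and Hassibi (2019) computed selection error rates for bounded signal strength and $M$ proportional to $n$.

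On the negative side, Wainwright (2009) found the threshold $2k^*\log(M-k^*)$ for the linear Lasso. Zhao and Yu (2006) and Bento and Montanari (2009) exhibited failures of $\ell_1$ methods that are caused by dependence and persist with unlimited data. For two Gaussian classes, Efron (1975) showed that unpenalized logistic regression loses efficiency as the classes move apart. Rosset, Zhu and Hastie (2004) showed that on separable data the path ends at a maximum $\ell_1$-margin classifier, whose prediction error was studied by Stojanovic, Donhauser and Yang (2022). We know of no earlier exponential lower bound for the path with independent covariates, and of no sharp selection threshold for well separated classes.

Our results are as follows. Define
\[ S_j(\kappa)=\sign(\beta_j^*)(|\beta_j^*|-\kappa)_+,\qquad H(\kappa)=|S(\kappa)|_2^2 . \]

\noindent (I) For independent Gaussian covariates and a rare disease, effects below the solution of $H(\kappa)=8\log n$ are selected at no value of $\lambda$. The constant $8$ is sharp.

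\medskip
\noindent (II) For heterogeneous effects of order one, the critical sample size for selection is $\exp\{(1+o(1))H(\beta_{\min})/8\}$. If all effects equal $1$, a polynomial sample size suffices. If just one of them is changed to $1/2$, the critical size becomes $e^{(1+o(1))k^*/32}$.

\medskip
\noindent (III) For heterogeneous effects and prevalence $\pi$, the logarithm of the sample size needed for sign recovery is of order $\min\{k^*,\log(1/\pi)\}$. In the worst case the sample size is $\pi^{-1+o(1)}$, about the size at which a cohort study sees its first case.

\medskip
Section 2 describes the designs and a general property of the path. Sections 3, 4 and 5 treat (I), (II) and (III), respectively. Section 6 concludes, and the Appendix contains the proofs.

\section{Penalized logistic regression and weighted means}

Let $\sigma(t)=1/(1+e^{-t})$, and let $\phi$ be the standard Gaussian density in any dimension. We mainly consider two designs.

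\medskip
\noindent{\it Design A.} The controls have law $N(0,I_M)$ and the cases have law $N(\beta^*,I_M)$.

\medskip
\noindent{\it Design B.} The population has law $N(0,I_M)$, the disease probability is $\sigma(\delta_0+\beta^{*\prime}x)$, and the prevalence is $\pi$. Thus
\[ f_1(x)=\frac{\phi(x)\sigma(\delta_0+\beta^{*\prime}x)}{\pi},\qquad f_0(x)=\frac{\phi(x)\{1-\sigma(\delta_0+\beta^{*\prime}x)\}}{1-\pi}. \]

\noindent{\it Remark 1.} Design A is the rare disease limit of Design B. Each density in B is obtained from its counterpart in A by multiplying by $1-\sigma(\delta_0+\beta^{*\prime}x)$ and normalizing. The total variation distance is therefore at most the mean of $\sigma(\delta_0+\beta^{*\prime}X)$ under A. This mean is $\pi$ for controls and, by Cauchy--Schwarz, at most $(\pi e^{B^2})^{1/2}$ for cases. Hence all results for Design A hold for Design B when $n^2\pi e^{B^2}\to0$.

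\medskip
Throughout, $n\to\infty$ and all parameters may depend on $n$, except for a fixed $\eps\in(0,1)$. The letter $C$ denotes absolute constants, and $\rho=\sqrt{2\log n}$.

We use the standard optimality conditions in the following form. Minimizers of \eqref{crit} exist, and by strict convexity of the loss they share the same residuals
\[ \alpha_i=\sigma\bigl(-y_i(\wh\delta+\wh\beta'X_i)\bigr). \]
The equation for the intercept says that the $\alpha_i$ have the same sum $A$ over cases as over controls. Put
\[ w(\lambda)=\alpha/A,\qquad \kappa(\lambda)=2n\lambda/A,\qquad v(z)=\sum_{i=1}^{2n}y_iz_iX_i\quad(z\in\RR^{2n}). \]
Then $v(w)$ is a weighted mean of the cases minus a weighted mean of the controls. The remaining conditions are
\begin{equation}\label{kkt}
|v(w)|_\infty\le\kappa(\lambda),\qquad v_j(w)=\kappa(\lambda)\sign(\wh\beta_j)\ \text{ if }\wh\beta_j\neq0 .
\end{equation}
Together with the intercept equation they are also sufficient. In particular, $|v_j(w)|<\kappa(\lambda)$ implies $j\notin\wh I_\lambda$. This is the logistic analogue of the convex hull duality of Bennett and Bredensteiner (2000).

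The next lemma allows us to treat all $\lambda$ at once. Its bound depends neither on $M$ nor on the data.

\begin{lemma}\label{cover}
For any data with $n\ge2$ and any $0<\eta\le1/2$, the set $\{w(\lambda):\lambda>0\}$ is a union of at most $C\eta^{-2}\log^2(n/\eta)$ sets of $\ell_1$ diameter at most $8\eta$.
\end{lemma}

\section{The detection floor}

In a fixed direction, $n$ Gaussian observations extend about $\rho$ from their mean. Reweighting can therefore move the difference of the two means by at most $2\rho=\sqrt{8\log n}$ in that direction. To bring every coordinate down to $\kappa$, it has to move by $\sqrt{H(\kappa)}$. The two theorems below show that this comparison decides which effects the path can reach.

\begin{theorem}\label{floor}
Consider Design A with $B^2>8\log n$, and define $\kappa_n>0$ by $H(\kappa_n)=8\log n$. Let $J\subseteq I^*$ be a non-random set with $|\beta_j^*|\le(1-\eps)\kappa_n$ for all $j\in J$. If $\max\{|J|,\log n,1/\kappa_n\}=m^{o(1)}$, then
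\[ \PP\bigl(\wh I_\lambda\cap J=\emptyset\ \text{ for all }\lambda>0\bigr)\longrightarrow1 . \]
\end{theorem}

For a single variable with an effect of order one, the growth condition asks only that the number of null variables exceed every power of $\log n$.

\begin{theorem}\label{converse}
There is $c=c(\eps)>0$ with the following property. In Design A, let $\kappa\ge0$ satisfy $0<H(\kappa)\le8(1-\eps)\log n$, and put $g=\min_{j\in I^*}\bigl||\beta_j^*|-\kappa\bigr|$. If $\max\{k^*,B,\log M,1/g\}\le n^c$, then there is a non-random $\lambda$ such that, with probability tending to one, the minimizer of \eqref{crit} is unique and $\sign(\wh\beta)=\sign(S(\kappa))$.
\end{theorem}

\noindent{\it Remark 2.} Theorem \ref{converse} does not follow from an expansion around $\beta^*$. The mean logistic variance at the true parameter is
\[ \frac12\int \frac{f_0f_1}{f_0+f_1}\le\frac14\int\sqrt{f_0f_1}=\frac14e^{-B^2/8}, \]
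which the theorem allows to be smaller than every power of $1/n$. We expand instead around a multiple of $S(\kappa)$. The threshold has the same origin as those of the random energy model (Derrida, 1981) and of importance sampling (Chatterjee and Diaconis, 2018).

\section{The sample size needed for variable selection}

We now consider heterogeneous effects of order one. Let
\[ H^*=H(\beta_{\min})=\sum_{j\in I^*}(|\beta_j^*|-\beta_{\min})^2 . \]

\noindent{\it Assumption 1.} There are positive constants $b_1,b_2,b_3$ such that $b_1\le|\beta_j^*|\le b_2$ for $j\in I^*$ and $H^*\ge b_3k^*$. Moreover, $\log n=m^{o(1)}$ and $\log M=n^{o(1)}$.

\begin{theorem}\label{threshold}
Consider Design A under Assumption 1.

\noindent (i) If $H^*\ge8(1+\eps)\log n$, then $\PP(I^*\subseteq\wh I_\lambda\text{ for some }\lambda>0)\to0$.

\noindent (ii) If $H^*\le8(1-\eps)\log n$, then $\PP(\wh I_\lambda=I^*)\to1$ for a non-random $\lambda$.
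\end{theorem}

Part (i) covers every rule that picks a model from the path, including bisection, cross-validation and BIC. It also covers any later thresholding or refitting of that model.

For an illustration, let $M=k^*+n$. If all non-zero effects equal $1$, Theorem \ref{converse} with $\kappa=1-1/\sqrt{k^*}$ shows that $n\ge(k^*)^C$ is enough. If one effect is lowered to $1/2$, then $H^*=(k^*-1)/4$, and the critical value of $\log n$ is asymptotic to $k^*/32$.

\medskip
\noindent{\it Remark 3.} The selection problem itself is easy. Keep the variables whose two sample means differ by more than $\beta_{\min}/2$. In Design A this rule errs with probability at most $2M\exp(-n\beta_{\min}^2/16)$, so $n$ of order $\log M$ suffices. By Kolar and Liu (2015), $\ell_1$ penalized least squares on the labels also succeeds with a polynomial sample size for such Gaussian classes. The exponential cost belongs to the criterion \eqref{crit}, even though the logistic model is correctly specified.

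\medskip
\noindent{\it Remark 4.} Small effects are affected too. Let $k^*$ be even with $\log n\le k^*=n^{o(1)}$, and let $M=k^*+n$. Give half of the true variables the effect $b$ and half the effect $2b$, where $b^2=32(\log n)/k^*$. Then $\kappa_n=(2-2^{-1/2})b$, and by Theorem \ref{floor} the entire weaker half is missed. The pooled law $(f_0+f_1)/2$ has covariance $I+\beta^*\beta^{*\prime}/4$, with off-diagonal entries at most $32(\log n)/k^*$. This exceeds the order $1/k^*$ in Condition 1 of Bunea and Barbu (2009) only by a factor $\log n$.

\medskip
For sign recovery there is a finite sample bound which needs neither Gaussian covariates nor null variables. Put $s=\sign(\beta^*)$. Let $\mathcal R$ be the event that, for some $\lambda>0$, some minimizer has $\sign(\wh\beta_j)=s_j$ for all $j\in I^*$. Call a law {\it subgaussian} if $\EE\exp\{t'(X-\EE X)\}\le\exp(|t|_2^2/2)$ for all $t$.

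\begin{proposition}\label{simple}
Suppose that $f_0$ and $f_1$ are subgaussian. Let $d$ be the mean of $f_1$ minus the mean of $f_0$, and let $V=\min_{t\in\RR}\sum_{j\in I^*}(d_j-ts_j)^2$. Then, for all $n$ and $M$,
\[ \PP(\mathcal R)\le2n\,e^{-V/8}. \]
\end{proposition}

\noindent{\it Example.} Let the controls have independent coordinates distributed as $\sqrt2\{\mathrm{Bin}(2,\frac12)-1\}$, the SNP law of Bunea and Barbu (2009). The cases then have independent coordinates of the same form, with $\frac12$ replaced by $\sigma(\sqrt2\beta_j^*)$. Both laws are subgaussian by Hoeffding's lemma, and $d_j=\sqrt2\tanh(\beta_j^*/\sqrt2)$.

Take $M=n$ and $k^*=2\lceil210\log n\rceil$, with half of the effects equal to $1$ and half equal to $2$. Then
\[ \frac V8=\frac{k^*}{16}\bigl\{\tanh\sqrt2-\tanh(1/\sqrt2)\bigr\}^2\ge\frac{k^*}{210}, \]
so $\PP(\mathcal R)\le2/n$. Outside $\mathcal R$, every minimizer has $|\wh\beta_j-\beta_j^*|\ge1$ for some $j$. Varying $x_j$ between its extreme values gives, for every $\lambda$,
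\[ \sup_x\bigl|(\wh\beta-\beta^*)'x+\wh\delta-\delta^*\bigr|\ge\sqrt2, \]
where $x$ ranges over the support of the design.

Now subtract from each true covariate $X_j$ the constant $(\log\EE_{f_0}e^{\beta_j^*X_j})/\beta_j^*$, which lies in $(0,\sqrt2)$. This makes $\delta^*=0$ and changes neither $\wh\beta$ nor the supremum. The covariates and all true coefficients are then uniformly bounded, and $k^*=O(\log n)$. These facts imply the hypotheses of Corollary 3.2 of Bunea and Barbu (2009), which asserts that the supremum tends to zero. That corollary therefore needs an additional assumption.

\section{The role of the prevalence}

Let $\vartheta\in[0,\arccos 0)$ be the angle between $\beta^*$ and $s$. It is zero exactly when all non-zero effects have the same size.

\begin{theorem}\label{prev}
Consider Design B with $\pi\to0$ and $B\to\infty$.

\noindent (i) If $8\log n\le(1-\eps)\sin^2\vartheta\,\min\{B^2,2\log(1/\pi)\}$, then $\PP(\mathcal R)\to0$.

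\noindent (ii) If $B^2/\log(1/\pi)\to\infty$ and $n\le\pi^{-(1-\eps)\tan^2(\vartheta/2)}$, then $\PP(\mathcal R)\to0$.

\noindent (iii) Suppose that $\max\{k^*,B,1/\beta_{\min},\log M\}=n^{o(1)}$ and
\[ \log n\ge(1+\eps)\min\{B^2,\log(1/\pi)\}. \]
Then there is a non-random $\lambda$ such that, with probability tending to one, the minimizer is unique and $\sign(\wh\beta)=s$.
\end{theorem}

Suppose that the sizes of the effects lie between two positive constants and that $\vartheta$ stays away from zero. Parts (i) and (iii) then show that the critical value of $\log n$ has order $\min\{k^*,\log(1/\pi)\}$, provided that $\log k^*$ and $\log\log M$ are of smaller order.

Next, let a fixed fraction $p$ of the effects equal $1$ and the others equal $p$. Then $\cos\vartheta\le2\sqrt p$, so $\tan^2(\vartheta/2)$ is as close to $1$ as we wish. Take $k^*$ of order $\log^2(1/\pi)$. Part (ii) now shows that the sufficient size $\pi^{-1-\eps}$ of part (iii) cannot be replaced by any power of $1/\pi$ with exponent below $1$.

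\section{Conclusions}

\noindent 1. Along the $\ell_1$ penalized logistic path, strong risk factors hide weaker ones even when the factors are independent. In the Gaussian rare disease model the detection floor solves $H(\kappa)=8\log n$. For heterogeneous effects of order one, the path can therefore recover only $O(\log n)$ variables. Simulations with equal effects cannot reveal this limit.

\medskip
\noindent 2. The sample size that the method needs can grow almost like the inverse of the prevalence, despite the case-control sampling.

\medskip
\noindent 3. The sharp constant is proved for Design A, and for Design B in the range of Remark 1. At other prevalences we obtain the order of $\log n$ and the worst case exponent for sign recovery. The exact exponent for a given $\beta^*$ remains open there.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

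We use the following standard fact (Ledoux, 2001, Chapter 5): a density proportional to $\exp\{-|x|_2^2/2-Q(x)\}$, with $Q$ smooth and convex, is subgaussian. We write w.h.p.\ for ``with probability tending to one''.

\bigskip
\noindent{\bf Proof of Lemma \ref{cover}.}
Consider two tuning parameters $\lambda$ and $\tilde\lambda$, and mark the quantities belonging to the second with a tilde. We have $\logit\alpha_i=-y_i(\wh\delta+\wh\beta'X_i)$. Hence $\sum_iz_i\logit\alpha_i=-\wh\beta'v(z)$ whenever $\sum_iy_iz_i=0$. By \eqref{kkt}, $\wh\beta'v(w)=\kappa|\wh\beta|_1$ and $\wh\beta'v(\tilde w)\le\tilde\kappa|\wh\beta|_1$. Since $A\kappa=2n\lambda$, it follows that
\begin{align}
\textstyle\sum_i(\tilde w_i-w_i)\logit\alpha_i&\ge0\quad\text{if }\tilde\kappa\le\kappa,\label{vi1}\\
\textstyle\sum_i(\tilde\alpha_i-\alpha_i)\logit\alpha_i&\ge0\quad\text{if }\tilde\lambda\le\lambda.\label{vi2}
\end{align}
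We use these as in the projection inequality of Csisz\'ar (1975).

\medskip
\noindent{\it Parameters with $A\le\eta^2$.} Here $\alpha_i\le\eta^2$, so $\logit\alpha_i=\log A+\log w_i+r_i$ with $0\le r_i\le2\eta^2$. The quantity $\mathcal E(w)=\sum_iw_i\log w_i$ lies in $[-2\log n,0]$. Cut this range into intervals of length $\eta^2$ and group the parameters accordingly. For two members of a group, ordered so that $\tilde\kappa\le\kappa$, \eqref{vi1} gives
\[ \sum_i\tilde w_i\log\frac{\tilde w_i}{w_i}\le\mathcal E(\tilde w)-\mathcal E(w)+4\eta^2\le5\eta^2 . \]
Pinsker's inequality, applied to cases and controls separately, yields $|\tilde w-w|_1\le2\sqrt5\,\eta$.

\medskip
\noindent{\it Parameters with $\eta^2<A\le n$.} First form $O(\log(n/\eta))$ groups on which $A_0<A\le2A_0$, with $A_0=2^l\eta^2$ and $l\ge0$. Let
\[ \Psi(\alpha)=\sum_i\{\alpha_i\log\alpha_i+(1-\alpha_i)\log(1-\alpha_i)\}. \]
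By Jensen's inequality,
\[ 0\le-\Psi(\alpha)\le\sum_i\alpha_i\log(e/\alpha_i)\le2A\log(en/A)\le4A_0\log(en/\eta^2). \]
Subdivide each group by cutting the range of $\Psi$ into intervals of length $\eta^2A_0$. Each summand of $\Psi$ has first derivative $\logit\alpha_i$ and second derivative at least $1/\alpha_i$. For $\tilde\lambda\le\lambda$ in the same subgroup, Taylor's formula, \eqref{vi2} and Cauchy--Schwarz give
\[ \eta^2A_0\ge\Psi(\tilde\alpha)-\Psi(\alpha)\ge\sum_i\frac{(\tilde\alpha_i-\alpha_i)^2}{2(\tilde\alpha_i+\alpha_i)}\ge\frac{|\tilde\alpha-\alpha|_1^2}{16A_0}. \]
Thus $|\tilde w-w|_1\le2|\tilde\alpha-\alpha|_1/A\le8\eta$. Counting the groups completes the proof. $\blacksquare$

\bigskip
The next lemma shows that the null variables force the weights to spread out. It resembles estimates for random polytopes (Litvak et al., 2005), and its proof uses Maurey's sampling argument (Pisier, 1981).

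\begin{lemmaA}
Let $\Gamma$ be a $2n\times m$ matrix of independent $N(0,1)$ variables, with $\log n=m^{o(1)}$. Then, w.h.p., every $w\ge0$ with $|w|_1=2$ satisfies
\[ |w|_2\le\frac{|\Gamma'w|_\infty}{\sqrt{\log m}}+m^{-1/7}. \]
\end{lemmaA}

\noindent{\bf Proof.}
Let $q=\lceil m^{1/3}\rceil$. Let $\mathcal Z$ consist of the vectors equal to $2/q$ times a sum of $q$ standard basis vectors of $\RR^{2n}$, with repetitions allowed. Then $|\mathcal Z|\le(2n)^q=\exp(m^{1/3+o(1)})$. For fixed $z$, the coordinates of $\Gamma'z$ are independent $N(0,|z|_2^2)$, so
\[ \PP\bigl(|\Gamma'z|_\infty\le|z|_2\sqrt{\log m}\bigr)\le\exp(-m^{1/2-o(1)}). \]
Hence, w.h.p., $|z|_2\le|\Gamma'z|_\infty/\sqrt{\log m}$ for all $z\in\mathcal Z$. Also, w.h.p., all entries of $\Gamma$ are bounded by $K=2\sqrt{\log(nm)}=m^{o(1)}$.

Fix such a $\Gamma$ and any $w$. Form $z\in\mathcal Z$ by drawing $q$ indices independently from the distribution $w/2$. Then $\EE z=w$ and $\EE|z-w|_2\le2/\sqrt q$. Hoeffding's lemma gives $\EE|\Gamma'(z-w)|_\infty\le2K\sqrt{2\log(2m)/q}$. So some $z\in\mathcal Z$ has
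\[ |z-w|_2+|\Gamma'(z-w)|_\infty\le m^{-1/6+o(1)}, \]
uniformly in $w$. The triangle inequality gives the claim. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{floor}.}
Assume $J\neq\emptyset$. The vectors $G_i=y_i(X_i-\EE X_i)$ are independent $N(0,I_M)$. For weights summing to one in each sample,
\[ v(w)=\beta^*+\sum_iw_iG_i . \]
For $j\in J$, let $w^j(\lambda)$ and $\kappa^j(\lambda)$ be the quantities of Section 2 for the problem with variable $j$ deleted. They are independent of $(G_{ij})_{i\le2n}$, and
\begin{equation}\label{loo}
|v_l(w^j(\lambda))|\le\kappa^j(\lambda)\quad\text{for all }l\ne j .
\end{equation}
Suppose that $|v_j(w^j(\lambda))|<\kappa^j(\lambda)$. Then the reduced solution, extended by zero, satisfies \eqref{kkt} for the full problem, and $j\notin\wh I_\lambda$. We show that w.h.p.\ this strict inequality holds for all $j\in J$ and all $\lambda$.

\medskip
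\noindent{\it Lower bound on $\kappa^j(\lambda)$.} Put $S=S(\kappa_n)$. Then $S$ vanishes on $J$, $|S|_2=2\rho$, and $S'\beta^*=|S|_2^2+\kappa_n|S|_1$. Since $n\PP(N(0,1)>\rho)\to0$, w.h.p.\ $S'G_i\ge-\rho|S|_2$ for all $i$. On this event \eqref{loo} gives
\[ \kappa^j(\lambda)|S|_1\ge S'v(w^j(\lambda))\ge\kappa_n|S|_1+|S|_2^2-2\rho|S|_2=\kappa_n|S|_1 . \]
Thus $\kappa^j(\lambda)\ge\kappa_n$ for all $j\in J$ and all $\lambda$.

\medskip
\noindent{\it Upper bound on the weights.} Apply Lemma A to the matrix $(G_{il})$ with $l\notin I^*$, and use \eqref{loo}. W.h.p., for all $j\in J$ and all $\lambda$,
\[ |w^j(\lambda)|_2\le\kappa^j(\lambda)/\sqrt{\log m}+m^{-1/7}. \]

\noindent{\it Control of the deleted variable.} Let $\eta=\min(\kappa_n,1)/\log(nm)$, and let $N$ be the bound of Lemma \ref{cover}. Then $N\to\infty$ and $L:=\log(N|J|)=o(\log m)$.

Given all variables other than $j$, choose one representative $z$ from each of the sets covering the path $w^j(\cdot)$. Conditionally, $\sum_iz_iG_{ij}$ is $N(0,|z|_2^2)$. By a union bound, with probability at least $1-2e^{-L}$,
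\[ \Bigl|\sum_iz_iG_{ij}\Bigr|\le2|z|_2\sqrt L \]
for all $j\in J$ and all their representatives. Also, w.h.p., $|G_{ij}|\le2\sqrt{\log(nm)}$ for all $i$ and all $j\in J$. Every $w^j(\lambda)$ is within $\ell_1$ distance $8\eta$ of a representative, so
\[ \Bigl|\sum_iw^j_i(\lambda)G_{ij}\Bigr|\le2\sqrt L\Bigl(\frac{\kappa^j(\lambda)}{\sqrt{\log m}}+m^{-1/7}+8\eta\Bigr)+16\eta\sqrt{\log(nm)} . \]
The right side is $o(1)\kappa^j(\lambda)+o(\kappa_n)$, uniformly in $j$ and $\lambda$. Since $|\beta_j^*|\le(1-\eps)\kappa_n$ and $\kappa_n\le\kappa^j(\lambda)$, we obtain
\[ |v_j(w^j(\lambda))|\le(1-\eps+o(1))\,\kappa^j(\lambda)<\kappa^j(\lambda).\qquad\blacksquare \]

\bigskip
Both positive results rest on the following lemma. It combines the witness construction of Wainwright (2009), the stability of logistic weights used by Bach (2010), and the truncation argument of Chatterjee and Diaconis (2018).

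\begin{lemmaB}
For each $\gamma\in(0,1)$ there is $c>0$ such that the following holds with $D=n^c$, in Design A or B. Let $(\bar\delta,\bar\beta)$ be non-random, let $T\subseteq I^*$ be the support of $\bar\beta$, and let $\kappa\ge0$. Put $a_0(x)=\sigma(\bar\delta+\bar\beta'x)$ and $a_1=1-a_0$. Suppose that $\int a_0f_0=\int a_1f_1=:a$. For $z=0,1$ let $R_z=a_z/a$, and let $\nu_z$ be the law with density $R_zf_z$. Assume that, for large $n$:

\noindent (a) $\nu_z(R_z>n^{1-\gamma})\le n^{-\gamma}$ for $z=0,1$;

\noindent (b) with $\bar v=\int x\,d\nu_1-\int x\,d\nu_0$, we have $\bar v_j=\kappa\sign(\bar\beta_j)$ and $|\bar\beta_j|\ge1/D$ for $j\in T$, and $|\bar v_j|\le\kappa-1/D$ for $j\in I^*\setminus T$;

\noindent (c) $\int(1-a_0)\,d\nu_0+\int(1-a_1)\,d\nu_1\ge1$;

\noindent (d) $\max\{k^*,B,|\bar\beta|_2,\log M\}\le D$.

\noindent Then, for $\lambda=a(\kappa+n^{-\gamma/8})/2$, w.h.p.\ the minimizer of \eqref{crit} is unique and $\sign(\wh\beta)=\sign(\bar\beta)$.
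\end{lemmaB}

\noindent{\bf Proof.}
Put $\eta=n^{-\gamma/8}$. Choose $c$ so small that $D^C\eta\to0$ for each of the finitely many absolute constants $C$ below. Let $\xi=(1,x_T)$ and $\xi_i=(1,X_{i,T})$.

\medskip
\noindent{\it Population bounds.} Let $\nu_z^\circ$ be the law proportional to $(1-a_z)\nu_z$. On the coordinates in $I^*$, each of $f_z$, $\nu_z$ and $\nu_z^\circ$ has a density proportional to $\exp\{-|x|_2^2/2-Q(x)\}$, where
\[ |\nabla Q|_2\le3D,\qquad 0\preceq\nabla^2Q\preceq D^2I . \]
These laws are subgaussian. By integration by parts their means have norm at most $3D$. By the Cram\'er--Rao inequality for a location family, their covariances are at least $(1+D^2)^{-1}I$. It follows that $\int\xi\xi'\,d\nu_z^\circ\succeq D^{-C}I$, and (c) gives
\begin{equation}\label{hess}
\sum_{z=0,1}\int(1-a_z)\,\xi\xi'\,d\nu_z\succeq D^{-C}I .
\end{equation}
Moreover, w.h.p., $\max_i|X_{i,I^*}|_2\le D^C$.

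\medskip
\noindent{\it Sample averages.} For an observation from $f_z$ put $\omega_i=R_z(X_i)/n$. For any function $F$,
\begin{equation}\label{is}
\EE\Bigl|\sum_{i\text{ in sample }z}\omega_iF(X_i)-\int F\,d\nu_z\Bigr|\le3\eta^4\|F\|_{L^2(\nu_z)} .
\end{equation}
Indeed, the part of the sum with $R_z\le n^{1-\gamma}$ has variance at most $n^{-\gamma}\int F^2d\nu_z$. The remaining part contributes at most $2\int|F|1\{R_z>n^{1-\gamma}\}d\nu_z$, which is at most $2\eta^4\|F\|_{L^2(\nu_z)}$ by (a) and Cauchy--Schwarz.

Apply \eqref{is} to the constant $1$, to $x_j$ for $j\in I^*$, and to the entries of $(1-a_z)\xi\xi'$. There are at most $D^C$ such functions, each of norm at most $D^C$. By Markov's inequality, w.h.p.\ all the corresponding errors are at most $\eta$. In particular $\sum_i\omega_i\le3$. By (a), we also have
\[ \PP\bigl(\max_i\omega_i>\eta^4\bigr)\le2n\cdot n^{-1+\gamma/2}\cdot n^{-\gamma}\longrightarrow0 . \]
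We work on the intersection of these events, which depends only on the variables in $I^*$.

\medskip
\noindent{\it A restricted minimizer.} For $\theta=(\delta,\beta_T)$ define the convex function
\[ \Lambda(\theta)=\frac1{na}\sum_i\log(1+e^{-y_i\theta'\xi_i})+(\kappa+\eta)\sign(\bar\beta_T)'\beta_T . \]
At $\bar\theta=(\bar\delta,\bar\beta_T)$, (b) and \eqref{hess} give $|\nabla\Lambda|_2\le D^{C_1}\eta$ and $\nabla^2\Lambda\succeq D^{-C_1}I$, for an absolute constant $C_1$.

Let $r=5D^{2C_1}\eta$. On the ball of radius $r$ about $\bar\theta$, each $\theta'\xi_i$ moves by at most $D^C\eta$. The functions $\log\sigma$ and $\log\{\sigma(1-\sigma)\}$ are $1$-Lipschitz. So all residuals and Hessian weights change by factors $1+O(D^C\eta)$, and $\nabla^2\Lambda\succeq\frac12D^{-C_1}I$ on the ball. On its boundary,
\[ \Lambda(\theta)-\Lambda(\bar\theta)\ge-D^{C_1}\eta r+\tfrac14D^{-C_1}r^2>0 . \]
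Thus $\Lambda$ has a stationary point $\tilde\theta$ inside the ball. As $r<1/D$, its slopes have the signs of $\bar\beta_T$. Extended by zero, it satisfies the intercept equation and \eqref{kkt} on $T$.

\medskip
\noindent{\it The remaining coordinates.} Let $\tilde\omega_i=\omega_i\{1+O(D^C\eta)\}$ be the residuals at $\tilde\theta$ divided by $na$. We must check that $|v_j(\tilde\omega)|<\kappa+\eta$ for $j\notin T$. For $j\in I^*\setminus T$, (b) gives $|v_j(\tilde\omega)|\le|\bar v_j|+D^C\eta<\kappa$.

The variables outside $I^*$ are standard Gaussian and independent of $\tilde\omega$. For them, $v_j(\tilde\omega)$ is conditionally centered Gaussian with variance $\sum_i\tilde\omega_i^2\le C\eta^4$. Hence w.h.p.\ all these coordinates are bounded by $C\eta^2\sqrt{\log(nM)}<\eta$.

So $\tilde\theta$ gives a minimizer of \eqref{crit}, and every minimizer vanishes outside $T$. Uniqueness follows because $\nabla^2\Lambda$ is positive definite. $\blacksquare$

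\bigskip
\noindent{\bf Proof of Theorem \ref{converse}.}
Write $S=S(\kappa)$ and $h=|S|_2$. For $t\in[1/2,1]$, take
\[ \bar\beta=tS,\qquad\bar\delta=-\mu,\qquad\mu=tS'\beta^*/2 . \]
Put $U=S'X/h$ for a control and $U=-S'(X-\beta^*)/h$ for a case. In both samples $U$ is $N(0,1)$ and $a_z(X)=\sigma(thU-\mu)$. So $\int a_0f_0=\int a_1f_1=a$.

Under $\nu_z$, the variable $U$ has density $p(u)=\phi(u)\sigma(thu-\mu)/a$, and the law of the component of $X$ orthogonal to $S$ is unchanged. Let
\[ q(t)=\int\{1-\sigma(thu-\mu)\}\,p(u)\,du . \]
Integration by parts gives $\int up(u)\,du=thq(t)$. Therefore $\bar v=\beta^*-2tq(t)S$.

\medskip
\noindent{\it Choice of $t$.} At $t=1/2$ we have $2tq(t)<1$. At $t=1$, the density of $hU-\mu$ under $p$ is proportional to $\sigma(x)\exp\{-(x+\mu)^2/(2h^2)\}$. For $x>0$, its value at $x$ divided by its value at $-x$ is $\exp\{x(1-2\mu/h^2)\}$. This is at most $1$, because $2\mu=S'\beta^*\ge h^2$. Hence $q(1)\ge1/2$.

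By continuity we can fix $t$ with $2tq(t)=1$. Then $\bar v=\beta^*-S$ and $|\bar\beta_j|\ge g/2$ on $T$, which gives (b) when $D\ge2/g$. Condition (c) reads $2q(t)=1/t\ge1$. For (d), note that $|\bar\beta|_2\le B$.

\medskip
\noindent{\it Condition (a).} The density $p$ has mean $h/2$, and $1\le-(\log p)''\le(1+h)^2$. Integrating the resulting Gaussian lower bound about the mode gives $\max p\le(1+h)\phi(0)$. Thus
\[ R_z=p(U)/\phi(U)\le(1+h)e^{U^2/2}. \]
By hypothesis $h/2\le(1-\eps/2)\rho$. Since $p$ is subgaussian,
\[ \nu_z\bigl(|U|>(1-\eps/4)\rho\bigr)\le2n^{-\eps^2/16}. \]
Outside this event $R_z\le(1+h)n^{1-\eps/4}$. So (a) holds with $\gamma=\eps^2/20$. Lemma B gives the theorem for any $c$ smaller than its constant. $\blacksquare$

\bigskip
\noindent{\bf Proof of Theorem \ref{threshold}.}
The function $\sqrt{H(\cdot)}$ is non-increasing and $\sqrt{k^*}$-Lipschitz. In case (i),
\[ \kappa_n-\beta_{\min}\ge\frac{\sqrt{H^*}-\sqrt{8\log n}}{\sqrt{k^*}}\ge\bigl\{1-(1+\eps)^{-1/2}\bigr\}\sqrt{b_3}. \]
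Since $b_1\le\beta_{\min}\le b_2$, the ratio $\beta_{\min}/\kappa_n$ stays away from $1$, and $1/\kappa_n$ is bounded. Apply Theorem \ref{floor} to one variable with the smallest effect.

In case (ii), $k^*\le8(\log n)/b_3$. Take $\kappa=\beta_{\min}-1/\log n$. Then $g=1/\log n$ and $0<\sqrt{H(\kappa)}\le\sqrt{H^*}+o(1)$. Theorem \ref{converse} applies with $\eps/2$ in place of $\eps$. $\blacksquare$

\bigskip
\noindent{\bf Proof of Proposition \ref{simple}.}
Let $e$ be a unit vector supported on $I^*$ with $e's=0$. On $\mathcal R$, \eqref{kkt} gives $e'v(w)=0$ for some $\lambda$. As $v(w)$ is a difference of weighted means,
\begin{equation}\label{overlap}
\mathcal R\subseteq\Bigl\{\min_{\text{cases}}e'X_i\le\max_{\text{controls}}e'X_i\Bigr\}.
\end{equation}
We may assume $V>0$. Let $e$ be the normalized projection of $d_{I^*}$ on the orthogonal complement of $s$, so that $e'd=\sqrt V$. The event in \eqref{overlap} requires some $e'X_i$ to deviate from its mean by at least $\sqrt V/2$ towards the other sample. For each $i$ this has probability at most $\exp(-V/8)$. $\blacksquare$

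\bigskip
\noindent{\bf Proof of Theorem \ref{prev}.}
Put $u=\beta^*/B$, $t_0=-\delta_0/B$ and $\tau=\sqrt{2\log(1/\pi)}$. From $\pi\ge\frac12\PP(N(0,1)\ge t_0)$ we get $t_0\ge(1-o(1))\tau$.

Among cases, $U=u'X$ has density $p(x)=\phi(x)\sigma(B(x-t_0))/\pi$. Let $\zeta$ be its mean and $x_*$ its mode. The mode solves $x_*=B\{1-\sigma(B(x_*-t_0))\}$. So either $x_*\ge t_0-1$ or $x_*\ge B(1-e^{-B})$. Since $-(\log p)''\ge1$,
\[ \EE(U-x_*)^2\le-\EE\{(U-x_*)(\log p)'(U)\}=1 . \]
Therefore $\zeta\ge(1-o(1))\min(B,\tau)\to\infty$. The population mean is zero, so $d=\zeta u/(1-\pi)$.

\medskip
\noindent{\it Part (i).} Both $f_0$ and $f_1$ are subgaussian, and $V\ge\zeta^2\sin^2\vartheta$. Apply Proposition \ref{simple}.

\medskip
\noindent{\it Part (ii).} Choose a unit vector $e$ in the span of $u$ and $s$ with $e's=0$ and $e'u>0$. Then $e=u\sin\vartheta+u_\perp\cos\vartheta$, where $u_\perp$ is a unit vector orthogonal to $u$.

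Let $r=3\log(1/\pi)/B=o(\tau)$. A case has $u'X\le t_0-r$ with probability at most $\exp(-Br)/\pi=\pi^2$, and $n\le1/\pi$. Also, $u_\perp'X$ is $N(0,1)$ among cases. Thus w.h.p.\ every case satisfies
\[ e'X_i\ge(1-o(1))\tau\sin\vartheta-\rho\cos\vartheta . \]
Since $f_0\le2\phi$, w.h.p.\ every control satisfies $e'X_i\le\rho$. By hypothesis,
\[ \rho(1+\cos\vartheta)\le\sqrt{1-\eps}\;\tau\tan(\vartheta/2)(1+\cos\vartheta)=\sqrt{1-\eps}\;\tau\sin\vartheta . \]
So w.h.p.\ the two samples are strictly separated along $e$, and \eqref{overlap} gives the claim.

\medskip
\noindent{\it Part (iii).} Apply Lemma B with $(\bar\delta,\bar\beta)=(\delta^*,\beta^*)$ and $\kappa=0$. Here $a_0f_0=a_1f_1=f_0f_1/(f_0+f_1)$, so $\nu_0=\nu_1$. Conditions (b), (c) and (d) follow at once. Since $R_z\le1/a$, it remains to bound $a$ from below.

Write $\sigma$ for $\sigma(\delta_0+\beta^{*\prime}x)$. Integration by parts gives $\pi\zeta=B\int\phi\,\sigma(1-\sigma)$, and in particular $\zeta\le B$. For large $n$,
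\[ a=\int\frac{\phi\,\sigma(1-\sigma)}{(1-\pi)\sigma+\pi(1-\sigma)}\ge\frac{\pi\zeta}{B}\ge\frac\pi B . \]
Next, $\int\min(f_0,f_1)\ge\frac12\exp\{-\mathrm{KL}(f_1,f_0)\}$ by Lemma 2.6 of Tsybakov (2009). The two Kullback--Leibler divergences between $f_0$ and $f_1$ sum to $\beta^{*\prime}d\le B^2/(1-\pi)$. Hence
\[ a\ge\tfrac12\textstyle\int\min(f_0,f_1)\ge\tfrac14\exp\{-B^2/(1-\pi)\}. \]
Together, the two bounds give $1/a\le n^{1/(1+\eps)+o(1)}$. So (a) holds with $\gamma=\eps/3$. $\blacksquare$

\begin{thebibliography}{99}

\bibitem{bach} {\sc Bach, F.} (2010) Self-concordant analysis for logistic regression. {\em Electron. J. Statist.} {\bf 4}, 384--414.

\bibitem{bb00} {\sc Bennett, K. P.} and {\sc Bredensteiner, E. J.} (2000) Duality and geometry in SVM classifiers. {\em Proc. 17th International Conference on Machine Learning}, 57--64.

\bibitem{bm} {\sc Bento, J.} and {\sc Montanari, A.} (2009) Which graphical models are difficult to learn? {\em Advances in Neural Information Processing Systems} {\bf 22}.

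\bibitem{b08} {\sc Bunea, F.} (2008) Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. {\em Electron. J. Statist.} {\bf 2}, 1153--1194.

\bibitem{bb09} {\sc Bunea, F.} and {\sc Barbu, A.} (2009) Dimension reduction and variable selection in case control studies via regularized likelihood optimization. arXiv:0905.2171. Numbering refers to the arXiv text.

\bibitem{cd} {\sc Chatterjee, S.} and {\sc Diaconis, P.} (2018) The sample size required in importance sampling. {\em Ann. Appl. Probab.} {\bf 28}, 1099--1135.

\bibitem{cs} {\sc Csisz\'ar, I.} (1975) $I$-divergence geometry of probability distributions and minimization problems. {\em Ann. Probab.} {\bf 3}, 146--158.

\bibitem{de} {\sc Derrida, B.} (1981) Random-energy model: an exactly solvable model of disordered systems. {\em Phys. Rev. B} {\bf 24}, 2613--2626.

\bibitem{ef} {\sc Efron, B.} (1975) The efficiency of logistic regression compared to normal discriminant analysis. {\em J. Amer. Statist. Assoc.} {\bf 70}, 892--898.

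\bibitem{kl} {\sc Kolar, M.} and {\sc Liu, H.} (2015) Optimal feature selection in high-dimensional discriminant analysis. {\em IEEE Trans. Inform. Theory} {\bf 61}, 1063--1083.

\bibitem{le} {\sc Ledoux, M.} (2001) {\em The Concentration of Measure Phenomenon}. American Mathematical Society.

\bibitem{lsrc} {\sc Li, Y.-H., Scarlett, J., Ravikumar, P.} and {\sc Cevher, V.} (2015) Sparsistency of $\ell_1$-regularized $M$-estimators. {\em Proc. AISTATS}; arXiv:1410.7605.

\bibitem{lprt} {\sc Litvak, A. E., Pajor, A., Rudelson, M.} and {\sc Tomczak-Jaegermann, N.} (2005) Smallest singular value of random matrices and geometry of random polytopes. {\em Adv. Math.} {\bf 195}, 491--523.

\bibitem{pi} {\sc Pisier, G.} (1981) Remarques sur un r\'esultat non publi\'e de B. Maurey. {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole Polytechnique.

\bibitem{pp} {\sc Prentice, R. L.} and {\sc Pyke, R.} (1979) Logistic disease incidence models and case-control studies. {\em Biometrika} {\bf 66}, 403--411.

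\bibitem{rwl} {\sc Ravikumar, P., Wainwright, M. J.} and {\sc Lafferty, J. D.} (2010) High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. {\em Ann. Statist.} {\bf 38}, 1287--1319.

\bibitem{rzh} {\sc Rosset, S., Zhu, J.} and {\sc Hastie, T.} (2004) Boosting as a regularized path to a maximum margin classifier. {\em J. Mach. Learn. Res.} {\bf 5}, 941--973.

\bibitem{sah} {\sc Salehi, F., Abbasi, E.} and {\sc Hassibi, B.} (2019) The impact of regularization on high-dimensional logistic regression. arXiv:1906.03761.

\bibitem{sdy} {\sc Stojanovic, S., Donhauser, K.} and {\sc Yang, F.} (2022) Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

\bibitem{ts} {\sc Tsybakov, A. B.} (2009) {\em Introduction to Nonparametric Estimation}. Springer.

\bibitem{wa} {\sc Wainwright, M. J.} (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). {\em IEEE Trans. Inform. Theory} {\bf 55}, 2183--2202.

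\bibitem{zy} {\sc Zhao, P.} and {\sc Yu, B.} (2006) On model selection consistency of Lasso. {\em J. Mach. Learn. Res.} {\bf 7}, 2541--2563.

\end{thebibliography}
\end{document}
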